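\documentclass[11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\swapnumbers
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cum}{cum}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the asymptotics of the MLE in a fully coupled partially observed Ornstein--Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
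\maketitle

\begin{abstract}
One coordinate of a two-dimensional Ornstein--Uhlenbeck process is observed on $[0,T]$, and the strength of its coupling to the hidden coordinate is unknown. Gaudlitz and G\"okalp (2026) showed that the maximum likelihood estimator is consistent and asymptotically normal with convergence of all moments, uniformly on compact sets. We give a short proof under the same assumptions. The centred log-likelihood ratio is written as one double Wiener integral with an explicit kernel, and an elementary estimate near the diagonal bounds the Kullback--Leibler divergence from below on the whole parameter space. Neither ergodic theory nor the Ibragimov--Hasminskii theorem is needed. The proof also gives local asymptotic normality and the rate $T^{-1/2}$ for the convergence of each integer moment.
\end{abstract}

\section{Introduction}

Let $W^X$ and $W^Y$ be independent Brownian motions and let $(X,Y)$ solve
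\begin{subequations}\label{eq:system}
\begin{align}
dX_t&=(aX_t+\vartheta Y_t)\,dt+dW^X_t,\\
dY_t&=(bX_t+cY_t)\,dt+dW^Y_t,
\end{align}
\end{subequations}
starting from $X_0=Y_0=0$. The task is to estimate $\vartheta$ from the path $X^T=(X_t,\,0\le t\le T)$ alone, for known $a,b,c\in\R$ and large $T$.

Without feedback ($b=0$), the large time behaviour of the maximum likelihood estimator (MLE) is classical, see \citet{KS91} and \citet{Kut04,Kut19}. The coupled case $b\ne0$ was settled by \citet[Theorem 3.3]{GG26}. They establish Gr\"onwall estimates for the Riccati equation, the filter and their derivatives, and an ergodic theorem for linear systems with time-dependent coefficients. Positivity of the Fisher information and identifiability are then proved separately in the stationary limit. Together with a martingale central limit theorem and a Laplace transform bound of \citet{KS91}, this yields local asymptotic normality (LAN) and two Hellinger estimates, so that Theorem III.1.1 of \citet{IH81} applies.

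Other general routes to the convergence of moments are known. The quasi-likelihood analysis of \citet{Yos11,Yos21} derives a large deviation inequality from a quadratic bound on the limiting contrast and from moment bounds for suprema, which are usually checked by Sobolev's inequality. \citet{BD26}, for independent observations, and \citet{Ngu26}, for discretely sampled diffusions, show instead that on a compact parameter space large errors are too rare to affect the moments. To use any of these approaches for \eqref{eq:system}, one still has to prove the concentration and identifiability properties of the model.

Our proof obtains both properties from one formula, at a fixed time horizon. The difference of two filtered drifts is a Wiener integral of the innovation process with the explicit kernel \eqref{eq:G}. This kernel decays exponentially away from the diagonal, so all cumulants of the log-likelihood ratio are $O(T)$. This gives the moment bounds and the central limit theorem for the score together. Near the diagonal, the feedback term prevents the kernel from being small. Hence the Kullback--Leibler divergence is at least $\kappa T(\vartheta-\vartheta_0)^2$ for \emph{all} $\vartheta$, which gives identifiability and positivity of the Fisher information together. The theorem then follows from two pathwise inequalities. No stationary limit, no equation for the derivative of the filter and no weak convergence in a function space are involved. Apart from textbook probability and analysis, we use only the Kalman--Bucy formulas that define the likelihood.

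Several devices in the proof are standard. The chi-square expansion of a double Wiener integral can be found in \citet[Section 2.7.4]{NP12}. Comparing the criterion at the estimator and at the true value is the basic inequality of M-estimation \citep{vdG00}, and the linearisation of the likelihood equation goes back to \citet{Cra46}. As in Yoshida's work, we bound a supremum by an integral of the next derivative. The Gaussian structure of the drift difference is already exploited by \citet{KS91} and \citet{GG26}, and the latter also bound an operator norm through exponential decay. Our contribution is the reduction to the kernel \eqref{eq:G} and the lower bound in Proposition \ref{prop:info}, which make these devices sufficient.

Section \ref{sec:prelim} describes the kernel and its two consequences. Section \ref{sec:main} states and proves the main results, and Section \ref{sec:persp} computes the limiting Fisher information as a by-product. The four auxiliary statements are proved in Appendix \ref{sec:app}.

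\section{Preliminaries}\label{sec:prelim}

We first recall the likelihood, and then study its random and its deterministic part in turn.

\subsection{Setting}

The parameter space $\Theta\subset\R$ is non-empty, open and bounded, and $\Prob_\vartheta$ is the law of $X^T$. We work under the assumption of \citet{GG26}.

\begin{assumption}\label{ass}
We have $a+c<0$, $b\neq0$, and $ac-b\vartheta>0$ for all $\vartheta\in\bar\Theta$.
\end{assumption}

The last condition is affine in $\vartheta$, so it also holds on the smallest compact interval $J$ containing $\Theta$. From now on $T\ge1$, the true value is $\vartheta_0\in\Theta$, the variable $\vartheta$ ranges over $J$, and $h\coloneqq\vartheta-\vartheta_0$. Primes denote derivatives in $\vartheta$ with $\vartheta_0$ held fixed. We write $\|\cdot\|_p$ for the norm of $L^p(\Prob_{\vartheta_0})$, $1\le p<\infty$, and $\|\cdot\|_D$ for the $L^2$-norm on the triangle $D=\{(t,s):0\le s\le t\le T\}$. Constants depend only on $a,b,c,\Theta$ and on their subscripts, never on $T$, $\vartheta_0$ or $\vartheta$.

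We use the following classical facts \citep[Theorems 7.17, 7.19 and 10.3]{LS01}. The laws $\Prob_\vartheta$ are equivalent. Let $m_t(\vartheta)$ and $\gamma_t(\vartheta)$ be the conditional mean and variance of $Y_t$ given $(X_s)_{s\le t}$ under the parameter $\vartheta$. Written for $g_t(\vartheta)\coloneqq\vartheta m_t(\vartheta)$ and $k_t(\vartheta)\coloneqq\vartheta^2\gamma_t(\vartheta)$, the Kalman--Bucy equations read
\begin{align}
dg_t&=(b\vartheta X_t+cg_t)\,dt+k_t\bigl(dX_t-(aX_t+g_t)\,dt\bigr),& g_0&=0,\label{eq:filter}\\
dk_t/dt&=\vartheta^2+2ck_t-k_t^2,& k_0&=0.\label{eq:riccati}
\end{align}
Under $\Prob_{\vartheta_0}$, the innovation process $\bar W$ defined by $\bar W_0=0$ and
\begin{equation}\label{eq:innov}
dX_t=\bigl(aX_t+g_t(\vartheta_0)\bigr)\,dt+d\bar W_t
\end{equation}
is a Brownian motion in the filtration of $X$. Finally, the log-likelihood is
\begin{equation}\label{eq:lik}
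\ell_T(\vartheta)\coloneqq\log\frac{d\Prob_\vartheta}{d\Prob_0}=\int_0^Tg_t(\vartheta)\,(dX_t-aX_t\,dt)-\frac12\int_0^Tg_t(\vartheta)^2\,dt.
\end{equation}
The MLE $\hat\vartheta_T$ is any measurable maximiser over $\bar\Theta$ of the continuous version of $\ell_T$. This version is unique up to a null set, and its existence is part of Proposition \ref{prop:noise}.

\subsection{The filter equations}

Put $r\coloneqq\sqrt{c^2+\vartheta^2}$. If $\vartheta\ne0$, then $r>|c|$. If $0\in J$, then $ac>0$ and $a+c<0$, so that $c<0$. Thus $r$ and $r-c$ are smooth and bounded away from zero on $J$, and $r+c\ge0$. Set
\[
\psi_t\coloneqq(r-c)+(r+c)e^{-2rt}\ \ge\ r-c .
\]
Differentiating in $t$ verifies the following formulas for the solution of \eqref{eq:riccati}:
\begin{equation}\label{eq:explicit}
k_t(\vartheta)=\frac{\vartheta^2(1-e^{-2rt})}{\psi_t},\qquad
\Phi_\vartheta(t,s)\coloneqq\exp\Bigl(\int_s^t\bigl(c-k_\tau(\vartheta)\bigr)d\tau\Bigr)=e^{-r(t-s)}\frac{\psi_s}{\psi_t}.
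\end{equation}
For $0\le s\le t$ we define the deterministic kernels
\begin{align}
x(t,s)&\coloneqq\begin{pmatrix}1&0\end{pmatrix}e^{(t-s)A}\begin{pmatrix}1\\k_s(\vartheta_0)\end{pmatrix},\qquad\text{where }A\coloneqq\begin{pmatrix}a&1\\b\vartheta_0&c\end{pmatrix},\label{eq:x}\\
G_\vartheta(t,s)&\coloneqq\Phi_\vartheta(t,s)\bigl(k_s(\vartheta)-k_s(\vartheta_0)\bigr)+bh\int_s^t\Phi_\vartheta(t,\tau)\,x(\tau,s)\,d\tau.\label{eq:G}
\end{align}
Note that $G_{\vartheta_0}=0$.

\begin{lemma}\label{lem:kernel}
Under $\Prob_{\vartheta_0}$ we have
\begin{equation}\label{eq:rep}
g_t(\vartheta)-g_t(\vartheta_0)=\int_0^tG_\vartheta(t,s)\,d\bar W_s .
\end{equation}
The kernel is smooth in $\vartheta$, and there is a constant $\beta>0$ such that
\begin{equation}\label{eq:decay}
|\partial_\vartheta^jG_\vartheta(t,s)|\le Ce^{-\beta(t-s)},\qquad j=0,1,2,3 .
\end{equation}
\end{lemma}

\subsection{Fluctuations of the log-likelihood}

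For $f\in L^2(D)$ let
\[
Q(f)\coloneqq\int_0^T\!\!\int_0^tf(t,s)\,d\bar W_s\,d\bar W_t .
\]
This variable is centred, and $\|Q(f)\|_2=\|f\|_D$ by It\^o's isometry. The next lemma is the only probabilistic estimate that we need. We write $\cum_n$ for the $n$-th cumulant.

\begin{lemma}\label{lem:chaos}
If $|f(t,s)|\le Me^{-\beta(t-s)}$ on $D$, then for all $n\ge2$ and $p\ge1$,
\[
|\cum_n(Q(f))|\le C_nM^nT,\qquad \|Q(f)\|_p\le C_pM\sqrt T .
\]
\end{lemma}

It applies to the centred log-likelihood ratio and to its derivatives, with the following outcome.

\begin{proposition}\label{prop:noise}
The log-likelihood has a version in $C^2(J)$, and
\begin{equation}\label{eq:decomp}
\ell_T(\vartheta)-\ell_T(\vartheta_0)=N(\vartheta)-H(\vartheta),\qquad H(\vartheta)\coloneqq\tfrac12\|G_\vartheta\|_D^2,
\end{equation}
where $N$ is centred and $N(\vartheta_0)=0$. The score is $S_T\coloneqq\ell_T'(\vartheta_0)=N'(\vartheta_0)=Q(G'_{\vartheta_0})$. There is a random variable $\xi=\xi_{T,\vartheta_0}$ with
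\begin{equation}\label{eq:xi}
|S_T|+\sup_J|N''|\le\sqrt T\,\xi,\qquad\|\xi\|_p\le C_p\quad\text{for all }p\ge1 .
\end{equation}
\end{proposition}

\subsection{The Fisher information}

By Lemma \ref{lem:kernel} and It\^o's isometry, $g_t$ has the mean square derivative $g_t'(\vartheta_0)=\int_0^tG'_{\vartheta_0}(t,s)\,d\bar W_s$. The Fisher information, defined as in \citet[(2.11)]{GG26}, is therefore
\begin{equation}\label{eq:fisher}
I_T=I_T(\vartheta_0)\coloneqq\E_{\vartheta_0}\int_0^Tg_t'(\vartheta_0)^2\,dt=\|G'_{\vartheta_0}\|_D^2=\E_{\vartheta_0}[S_T^2].
\end{equation}
The function $H$ in \eqref{eq:decomp} is the Kullback--Leibler divergence $\E_{\vartheta_0}[\ell_T(\vartheta_0)-\ell_T(\vartheta)]$. Its lower bound is the only place where $b\ne0$ is used.

\begin{proposition}\label{prop:info}
There is a constant $\kappa>0$ such that, for all $\vartheta\in J$,
\[
H(\vartheta)\ge\kappa Th^2,\qquad|H''(\vartheta)-I_T|\le CT|h|,\qquad2\kappa T\le I_T\le CT .
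\]
\end{proposition}

\section{Main Results}\label{sec:main}

Let $\zeta\sim\mathcal N(0,1)$, and denote the normalised score and estimation error by
\[
\Delta_T\coloneqq S_T/\sqrt{I_T(\vartheta_0)},\qquad Z_T\coloneqq\sqrt{I_T(\vartheta_0)}\,(\hat\vartheta_T-\vartheta_0).
\]
Convergence in distribution is called uniform if the expectation of each bounded continuous test function converges uniformly in $\vartheta_0$.

\begin{theorem}\label{thm:lan}
As $T\to\infty$, we have $\Delta_T\xrightarrow{d}\mathcal N(0,1)$ uniformly in $\vartheta_0\in\Theta$. If $\vartheta_u\coloneqq\vartheta_0+uI_T^{-1/2}$ belongs to $\Theta$, then for all $p\ge1$,
\[
\bigl\|\ell_T(\vartheta_u)-\ell_T(\vartheta_0)-u\Delta_T+\tfrac12u^2\bigr\|_p\le C_p\,(u^2+|u|^3)\,T^{-1/2}.
\]
In particular, the model is uniformly LAN.
\end{theorem}

\begin{theorem}\label{thm:mle}
For every compact $K\subset\Theta$, the following statements hold as $T\to\infty$, uniformly in $\vartheta_0\in K$.
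\begin{enumerate}[(i)]
\item The MLE is consistent, and $\|\hat\vartheta_T-\vartheta_0\|_p\le C_pT^{-1/2}$ for all $p\ge1$.
\item $Z_T\xrightarrow{d}\mathcal N(0,1)$.
\item $\E_{\vartheta_0}[\varphi(Z_T)]\to\E[\varphi(\zeta)]$ for every continuous function $\varphi$ of polynomial growth. In particular, all moments and absolute moments converge. Moreover,
\begin{equation}\label{eq:rate}
\bigl|\E_{\vartheta_0}[Z_T^n]-\E[\zeta^n]\bigr|\le C_{n,K}\,T^{-1/2},\qquad n\in\mathbb N .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
These statements contain Theorems 3.1 and 3.3 of \citet{GG26}, from which efficiency in Fisher's sense is deduced in their Remark 3.4. The bound \eqref{eq:rate} is not in that paper. Note also that the bound in (i) is uniform over all of $\Theta$.
\end{remark}

\subsection{Proofs of the main results}

Propositions \ref{prop:noise} and \ref{prop:info} show that, almost surely,
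\begin{equation}\label{eq:hessian}
|\ell_T''(\vartheta)+I_T|\le\sqrt T\,\xi+CT|h|\qquad\text{for all }\vartheta\in J .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lan}]
The variable $\Delta_T=I_T^{-1/2}Q(G'_{\vartheta_0})$ has mean zero and variance one. By \eqref{eq:decay}, Lemma \ref{lem:chaos} and $I_T\ge2\kappa T$, its cumulant of order $n\ge3$ is bounded in modulus by $C_nT^{1-n/2}\le C_nT^{-1/2}$. Moments are polynomials in the cumulants, so
\begin{equation}\label{eq:scoremoments}
\bigl|\E_{\vartheta_0}[\Delta_T^n]-\E[\zeta^n]\bigr|\le C_nT^{-1/2},\qquad n\in\mathbb N .
\end{equation}
The method of moments gives $\Delta_T\xrightarrow{d}\zeta$ along every sequence of pairs $(T,\vartheta_0)$ with $T\to\infty$, which is equivalent to uniform convergence. Next, integrating \eqref{eq:hessian} twice gives
\[
\bigl|\ell_T(\vartheta)-\ell_T(\vartheta_0)-hS_T+\tfrac12h^2I_T\bigr|\le\sqrt T\,\xi h^2+CT|h|^3 .
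\]
Take $h=uI_T^{-1/2}$, and use $I_T\ge2\kappa T$ and $\|\xi\|_p\le C_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Write $\hat h=\hat\vartheta_T-\vartheta_0$. Since $\ell_T(\hat\vartheta_T)\ge\ell_T(\vartheta_0)$, we have $H(\hat\vartheta_T)\le N(\hat\vartheta_T)$. Since $J$ is bounded, \eqref{eq:xi} gives $\sup_J|N'|\le C\sqrt T\,\xi$. Hence
\[
\kappa T\hat h^2\le H(\hat\vartheta_T)\le N(\hat\vartheta_T)\le C\sqrt T\,\xi\,|\hat h| ,
\]
and we obtain the first pathwise inequality,
\begin{equation}\label{eq:first}
\sqrt T\,|\hat h|\le C\xi .
\end{equation}
This proves (i). The second pathwise inequality is
\begin{equation}\label{eq:second}
|I_T\hat h-S_T|\le C_K\,\xi^2 .
\end{equation}
To prove it, suppose first that $\hat\vartheta_T\in\Theta$. Then $\ell_T'(\hat\vartheta_T)=0$, and \eqref{eq:hessian} and \eqref{eq:first} give
\[
|I_T\hat h-S_T|=\Bigl|\int_{\vartheta_0}^{\hat\vartheta_T}\bigl(\ell_T''(v)+I_T\bigr)dv\Bigr|\le\sqrt T\,\xi|\hat h|+CT\hat h^2\le C\xi^2 .
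\]
Otherwise $|\hat h|\ge\rho\coloneqq\operatorname{dist}(K,\R\setminus\Theta)>0$, so \eqref{eq:first} forces $\sqrt T\le C\xi/\rho$. In this case
\[
|I_T\hat h-S_T|\le CT|\hat h|+\sqrt T\,\xi\le C\sqrt T\,\xi\le C\xi^2/\rho ,
\]
and \eqref{eq:second} is proved.

Since $2\kappa T\le I_T\le CT$, the inequalities \eqref{eq:xi}, \eqref{eq:first} and \eqref{eq:second} yield
\[
\|Z_T\|_p+\|\Delta_T\|_p\le C_p,\qquad\|Z_T-\Delta_T\|_p\le C_{p,K}\,T^{-1/2},\qquad p\ge1 .
\]
By H\"older's inequality, $\|Z_T^n-\Delta_T^n\|_1\le n\|Z_T-\Delta_T\|_n(\|Z_T\|_n+\|\Delta_T\|_n)^{n-1}$, so \eqref{eq:rate} follows from \eqref{eq:scoremoments}. Now take any sequence of pairs $(T,\vartheta_0)$ with $T\to\infty$ and $\vartheta_0\in K$. Along it, $Z_T\xrightarrow{d}\zeta$ by the method of moments. The variables $\varphi(Z_T)$ are bounded in $L^2$, hence uniformly integrable, so their expectations converge to $\E[\varphi(\zeta)]$. As the sequence was arbitrary, (ii) and (iii) hold uniformly on $K$.
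\end{proof}

\section{Perspectives}\label{sec:persp}

The proofs do not use the convergence of $I_T/T$, but the kernel also gives this limit in closed form. Evaluate $r$ at $\vartheta_0$ and put $P(z)\coloneqq(z-a)(z-c)-b\vartheta_0$. Fix a lag $\sigma\ge0$ and let $s\to\infty$. By \eqref{eq:explicit}, uniformly in $\vartheta_0$,
\[
k_s(\vartheta_0)\to r+c,\qquad k_s'(\vartheta_0)\to\vartheta_0/r,\qquad\Phi_{\vartheta_0}(s+\sigma,s)\to e^{-r\sigma}.
\]
By \eqref{eq:x}, the limit of $x(s+\sigma,s)$ has Laplace transform $(z+r)/P(z)$ in $\sigma$. Hence \eqref{eq:G} gives $G'_{\vartheta_0}(s+\sigma,s)\to(\vartheta_0/r)e^{-r\sigma}+by(\sigma)$, where $y$ has Laplace transform $1/P$. By \eqref{eq:fisher}, \eqref{eq:decay} and dominated convergence, $I_T(\vartheta_0)/T$ converges uniformly to
\[
I(\vartheta_0)=\int_0^\infty\Bigl(\frac{\vartheta_0}{r}e^{-r\sigma}+by(\sigma)\Bigr)^2d\sigma
=\frac{\vartheta_0^2}{2r^3}+\frac{2b\vartheta_0}{rP(r)}+\frac{b^2}{2|a+c|(ac-b\vartheta_0)} .
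\]
Thus $\sqrt T(\hat\vartheta_T-\vartheta_0)$ has asymptotic variance $1/I(\vartheta_0)$.

The model enters the proofs of the main results only through Lemma \ref{lem:kernel} and the lower bound on $H$. For the linear SPDEs proposed in \citet[Section 4]{GG26}, it would be interesting to know whether suitable versions of these estimates hold uniformly in the number of observed modes. We do not address this question here.

\appendix
\section{Appendix}\label{sec:app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:kernel}}]
By \eqref{eq:filter} and \eqref{eq:innov}, the vector $V_t=(X_t,g_t(\vartheta_0))^\top$ solves
\[
dV_t=AV_t\,dt+(1,k_t(\vartheta_0))^\top d\bar W_t,\qquad V_0=0 .
\]
Therefore $X_t=\int_0^tx(t,s)\,d\bar W_s$. The same two equations show that $\delta_t\coloneqq g_t(\vartheta)-g_t(\vartheta_0)$ solves
\[
d\delta_t=\bigl((c-k_t(\vartheta))\delta_t+bhX_t\bigr)dt+\bigl(k_t(\vartheta)-k_t(\vartheta_0)\bigr)d\bar W_t,\qquad\delta_0=0 .
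\]
Variation of constants and the stochastic Fubini theorem give \eqref{eq:rep}.

For every $\vartheta_0\in J$, the matrix $A$ has negative trace and positive determinant. By compactness, there is $\beta>0$ such that its eigenvalues always have real part at most $-3\beta$, and such that $r\ge3\beta$ on $J$. Bringing the $2\times2$ matrix $A$ into triangular form by a unitary change of basis, we get for $\sigma\ge0$
\[
\|e^{\sigma A}\|\le(1+\sigma\|A\|)e^{-3\beta\sigma}\le Ce^{-2\beta\sigma}.
\]
By the chain rule, we also have
\[
|\partial_\vartheta^je^{-r\sigma}|\le C(1+\sigma)^3e^{-3\beta\sigma}\le Ce^{-2\beta\sigma},\qquad j\le3 .
\]
Take $\sigma=2t$ and recall that $\psi_t$ is bounded away from zero. It follows that $\psi_t$, $1/\psi_t$, $k_t$ and their first three derivatives in $\vartheta$ are bounded uniformly in $t$. Taking $\sigma=t-s$ in the two displays, we conclude from \eqref{eq:explicit} and \eqref{eq:x} that
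\[
|x(t,s)|+|\partial_\vartheta^j\Phi_\vartheta(t,s)|\le Ce^{-2\beta(t-s)},\qquad j\le3 .
\]
Since $x$ does not depend on $\vartheta$, the product rule in \eqref{eq:G} gives $|\partial_\vartheta^jG_\vartheta(t,s)|\le C(1+t-s)e^{-2\beta(t-s)}$. This implies \eqref{eq:decay}.
\end{proof}

The next two proofs use the following consequence of It\^o's formula. For $q\in L^2[0,T]$ and $(q\otimes q)(t,s)\coloneqq q(t)q(s)$,
\begin{equation}\label{eq:square}
\Bigl(\int_0^Tq\,d\bar W\Bigr)^2=\int_0^Tq(s)^2\,ds+2Q(q\otimes q).
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:chaos}}]
By scaling we may take $M=1$. Extend $f$ symmetrically to $[0,T]^2$. The spectral theorem for Hilbert--Schmidt operators gives $f=\sum_j\lambda_j\,q_j\otimes q_j$ with orthonormal $q_j$. We have
\[
\sum_j\lambda_j^2=2\|f\|_D^2\le T/\beta,\qquad\sup_j|\lambda_j|\le\int_\R e^{-\beta|\sigma|}\,d\sigma=2/\beta ,
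\]
the latter by Young's convolution inequality. By \eqref{eq:square}, $Q(f)=\frac12\sum_j\lambda_j(\zeta_j^2-1)$ in $L^2$, where the $\zeta_j=\int_0^Tq_j\,d\bar W$ are independent and standard normal. For real $z$ with $|z|<\beta/2$ it follows that
\[
\E_{\vartheta_0}\bigl[e^{izQ(f)}\bigr]=\prod_j\frac{e^{-iz\lambda_j/2}}{\sqrt{1-iz\lambda_j}}=\exp\Bigl(\sum_{n\ge2}\frac{(iz)^n}{2n}\sum_j\lambda_j^n\Bigr).
\]
Thus all moments exist, and
\[
|\cum_n(Q(f))|=\frac{(n-1)!}2\Bigl|\sum_j\lambda_j^n\Bigr|\le\frac{(n-1)!}2\Bigl(\frac2\beta\Bigr)^{n-2}\frac T\beta .
\]
Each cumulant of $Q(f)/\sqrt T$ is therefore bounded uniformly in $T\ge1$, and so is each moment. The even moments give the bound on $\|Q(f)\|_p$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:noise}}]
Inserting \eqref{eq:innov} into \eqref{eq:lik} gives, with $\delta_t$ as above,
\[
\ell_T(\vartheta)-\ell_T(\vartheta_0)=\int_0^T\delta_t\,d\bar W_t-\frac12\int_0^T\delta_\tau^2\,d\tau .
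\]
By \eqref{eq:rep}, the first term is $Q(G_\vartheta)$. In the second, apply \eqref{eq:square} with $q=G_\vartheta(\tau,\cdot)\mathbf 1_{[0,\tau]}$. As a linear isometry, $Q$ commutes with the integral over $\tau$. So for each $\vartheta$, \eqref{eq:decomp} holds almost surely with
\[
N(\vartheta)=Q(F_\vartheta),\qquad F_\vartheta(t,s)\coloneqq G_\vartheta(t,s)-\int_t^TG_\vartheta(\tau,t)\,G_\vartheta(\tau,s)\,d\tau .
\]
By \eqref{eq:decay}, both $H$ and $F_\vartheta(t,s)$ are three times continuously differentiable in $\vartheta$. Since $G_{\vartheta_0}=0$, we have $F_{\vartheta_0}=0$, $F'_{\vartheta_0}=G'_{\vartheta_0}$ and $H'(\vartheta_0)=0$. Moreover, $\int_t^\infty e^{-\beta(\tau-t)}e^{-\beta(\tau-s)}d\tau=e^{-\beta(t-s)}/(2\beta)$, so \eqref{eq:decay} also holds with $F$ in place of $G$. Lemma \ref{lem:chaos} then gives
\begin{equation}\label{eq:Fbound}
\|Q(\partial_\vartheta^jF_\vartheta)\|_p\le C_p\sqrt T,\qquad j\le3 .
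\end{equation}

Choose a jointly measurable version of the $L^2$-continuous process $v\mapsto Q(F'''_v)$. By \eqref{eq:Fbound}, its paths are almost surely integrable on $J$. Applying $Q$ to Taylor's formula for $F_\vartheta$, we obtain for each $\vartheta$, almost surely,
\[
N(\vartheta)=h\,Q(G'_{\vartheta_0})+\frac{h^2}2\,Q(F''_{\vartheta_0})+\frac12\int_{\vartheta_0}^\vartheta(\vartheta-v)^2\,Q(F'''_v)\,dv .
\]
The right-hand side is a $C^2$ version of $N$, and it defines a $C^2$ version of $\ell_T$ through \eqref{eq:decomp}. It satisfies $N'(\vartheta_0)=Q(G'_{\vartheta_0})$ and $N''(\vartheta)=Q(F''_{\vartheta_0})+\int_{\vartheta_0}^\vartheta Q(F'''_v)\,dv$. Hence the first inequality in \eqref{eq:xi} holds with
\[
\xi\coloneqq T^{-1/2}\Bigl(|Q(F'_{\vartheta_0})|+|Q(F''_{\vartheta_0})|+\int_J|Q(F'''_v)|\,dv\Bigr).
\]
The second follows from \eqref{eq:Fbound} and Minkowski's integral inequality.
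\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:info}}]
We have $x(s,s)=\Phi_\vartheta(s,s)=1$, and $A$ and $k$ are uniformly bounded. By \eqref{eq:explicit} and \eqref{eq:x}, there is thus a constant $\eta\in(0,\frac12]$ such that
\[
x(t,s)\ge\tfrac12,\qquad\tfrac12\le\Phi_\vartheta(t,s)\le2,\qquad\text{whenever }0\le t-s\le\eta .
\]
Fix $s$, and consider $w(t)\coloneqq G_\vartheta(t,s)/\Phi_\vartheta(t,s)$ on $[s,s+\eta]$. By \eqref{eq:G},
\[
w(t)=k_s(\vartheta)-k_s(\vartheta_0)+bh\int_s^t\frac{x(\tau,s)}{\Phi_\vartheta(\tau,s)}\,d\tau .
\]
The integrand is at least $\frac14$, so $w$ is monotone with slope at least $|bh|/4$ in modulus. Let $t_*$ minimise $|w|$ on $[s,s+\eta]$. Either $w(t_*)=0$, or $t_*$ is an endpoint and $|w|$ increases away from it. In both cases $|w(t)|\ge|bh|\,|t-t_*|/4$. Since $|G_\vartheta(t,s)|\ge|w(t)|/2$, we obtain
\[
\int_s^{s+\eta}G_\vartheta(t,s)^2\,dt\ge\frac{b^2h^2}{64}\int_s^{s+\eta}(t-t_*)^2\,dt\ge\frac{b^2h^2\eta^3}{768}.
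\]
Integrating over $s\in[0,T-\eta]$ and using $T-\eta\ge T/2$ gives $H(\vartheta)\ge\kappa Th^2$ with $\kappa=b^2\eta^3/3072$.

Finally, differentiating $H=\frac12\|G_\vartheta\|_D^2$ under the integral and using \eqref{eq:decay} shows that $|H''|+|H'''|\le CT$ on $J$. Since $G_{\vartheta_0}=0$, we have $H(\vartheta_0)=H'(\vartheta_0)=0$ and $H''(\vartheta_0)=\|G'_{\vartheta_0}\|_D^2=I_T$. Hence $I_T\le CT$ and $|H''(\vartheta)-I_T|\le CT|h|$, and also $I_T=\lim_{h\to0}2H(\vartheta)/h^2\ge2\kappa T$.
\end{proof}

\end{document}
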